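# The Myopic Player Is Exactly Minimax for Bandits with a Known Best Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobzar and Kohn showed that a myopic player is minimax optimal for the symmetric two-armed Bernoulli bandit. We ask how much of this survives when the symmetry is dropped and the player is told only the mean of the best arm. We show that for every number of arms and every sufficiently long horizon, a myopic player is *exactly* minimax among all bandits with bounded rewards and the given best mean. The least favorable bandit has one best arm and equal gaps. We compute the leading term of the minimax pseudoregret explicitly for each number of arms, and more generally for each number of best arms. For two arms, the worst symmetric bandit is least favorable at every horizon $T\ge3$ among all bandits that share its best mean. The proofs rest on sign properties of a heat equation on a star graph.

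## 1. Introduction

In a *stochastic multi-armed bandit*, a player repeatedly chooses one of $k$ arms and sees only the reward of that arm. Over $T$ periods, the minimax shortfall relative to the best arm has order $\sqrt{kT}$. Its value, and a player who attains it, are much harder to find, even for two Bernoulli arms [2, 5, 18].

Kobzar and Kohn [10] solved the *symmetric* case, in which two arms pay $\pm1$ and have means $\epsilon$ and $-\epsilon$ in an unknown order. The optimal player chooses the arm with the larger cumulative revealed reward. Her pseudoregret at the worst $\epsilon$ is about $0.530\sqrt T$.

Symmetry is a strong assumption: it makes a pull of either arm equally informative, so no exploration is needed. Suppose that we keep the better arm of the worst symmetric bandit and let the adversary replace the other by *any* worse arm. Can the adversary gain anything? With more arms, can it gain by making the gaps unequal? We show that it cannot, and thereby solve the following problem.

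> *The $k$-armed bandit with a known best mean.* The player is given $T$, a number $\mu^*\in(-1,1)$ and an integer $1\le m<k$. The adversary chooses $k$ distributions on $[-1,1]$ whose means satisfy $\mu_i\le\mu^*$, with equality for at least $m$ arms. In each period $t=1,\dots,T$:
>
> 1. The player chooses an arm $I_t$, using the history and possibly randomization.
> 2. A reward $g_t$ is drawn from that arm, independently of the past, and revealed to her.

The main case is $m=1$, where only $\mu^*$ is known. The *pseudoregret* of a player $p$ and the *minimax pseudoregret* are
$$R_T(p,\mu)=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{I_t}),\qquad R_T^*=\inf_p\sup R_T(p,\mu),$$
where the supremum is over the adversary's choices. A player can replace each revealed reward $g$ by a random sign with mean $g$. This standard reduction allows us to *assume from now on that all rewards are $\pm1$*, so that a bandit is described by its vector of means $\mu$.

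> A *myopic player with threshold* $\theta\in(-1,1)$ chooses in period $t+1$ an arm with the largest score
> $$S_i(t)=\sum_{\tau\le t}(g_\tau-\theta)\mathbf 1_{I_\tau=i}.$$
> Ties may be broken in any way.

For $k=2$ and $\theta=0$ this is the rule of [10]. In the *equal-gap bandit*, $m$ *safe* arms have mean $\mu^*$ and the remaining *risky* arms have mean $\mu^*-2\epsilon$. We call it *symmetric* if $\mu^*=\epsilon$. Let $B_T(\epsilon)$ be its least Bayesian pseudoregret when the safe set is uniformly random. Clearly $B_T(\epsilon)\le R_T^*$.

Our results are the following.

1. For $m=1$, every $k$ and $\mu^*$, and all sufficiently large $T$, we have the identity $R_T^*=\max_\epsilon B_T(\epsilon)$. A myopic player attains this value, and the least favorable means are unique up to relabeling (Theorem 3.8).
2. For every $k$ and $m$, $R_T^*\sim c^*_{m/k}\sqrt{(1-(\mu^*)^2)T}$, where $c^*_{m/k}$ is the maximum of an explicit function of one variable (Theorem 3.7). For $m=1$ and $k=2,3,4$ the constants are $0.530$, $0.909$ and $1.215$.
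3. For two arms and every $T\ge3$, the worst symmetric bandit is exactly least favorable among all bandits with the same best mean (Theorem 3.9).

As in [10], we fix the player and describe her pseudoregret by a linear parabolic equation. Here the equation lives on a star graph, with a different drift on each edge. The main difficulty is to maximize its solution over these drifts. The solution is not concave in them, so averaging the gaps does not work. Instead, we show that its partial derivatives are related to one another by convolutions with positive measures. This rules out every maximizer but one. That maximizer is nondegenerate, which lets us pass from the limit to an exact statement about the discrete game.

Section 2 fixes notation, Section 3 states the results, Section 4 compares them with earlier work, and Section 5 concludes. The proofs are in the appendices.

## 2. Notation

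The parameters $k$, $m$ and $\mu^*$ are fixed as $T\to\infty$. We put
$$\alpha=m/k,\qquad \sigma=\sqrt{1-(\mu^*)^2}.$$
The standard normal distribution function and density are $\Phi$ and $\phi$.

A function of $s>0$ is *completely monotone* (CM) if it is the Laplace transform of a positive measure on $[0,\infty)$. Sums, products and exponentials of CM functions are CM.

We write $[F]$ for the continuous function of $t\ge0$ whose Laplace transform is $F(s)/s^2$. If $[F](0)=0$ and $G$ is CM, then $[GF]$ is the convolution of $[F]$ with a positive measure. Hence
$$[F]\le0\text{ on }[0,t]\quad\Longrightarrow\quad[GF](t)\le0. \tag{2.1}$$

## 3. Main results

### 3.1. Bayes optimality of the myopic player

For $0<\epsilon<(1+\mu^*)/2$, the safe and risky arms pay $+1$ with probabilities $P=(1+\mu^*)/2$ and $Q=P-\epsilon$. Let
$$\ell_+=\log\frac PQ,\qquad \ell_-=\log\frac{1-Q}{1-P},\qquad \theta(\epsilon)=\frac{\ell_--\ell_+}{\ell_-+\ell_+}=\mu^*-\epsilon+O(\epsilon^2). \tag{3.1}$$
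The log-likelihood ratio of a reward $g$ is a positive multiple of $g-\theta(\epsilon)$. Thus, with this threshold, an arm with the largest score is most likely to be safe.

We use the following theorem of Rodman [14] and Zaborskis [19], which extends that of Feldman [6].

**Theorem** ([14, 19]). *Suppose that one of $k$ Bernoulli arms, chosen uniformly at random, has success probability $P$, and the others have success probability $Q<P$. For every horizon, the expected total reward is maximized by a player who always chooses an arm with the highest posterior probability of being the better one.*

So for $m=1$, $B_T(\epsilon)$ is attained by a myopic player with threshold $\theta(\epsilon)$. For general $m$ we need only the symmetric case, which is treated in Appendix A.

**Lemma 3.1.** *In the symmetric bandit with $m$ safe arms and $0<\epsilon<1$, every myopic player with threshold $0$ is Bayes optimal.*

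### 3.2. A heat equation on a star graph

Under myopic play, all scores except the leader's stay within a bounded distance of one another. The state is therefore essentially the leading arm $i$ and its lead $y\ge0$. Introduce the rescaled *drifts*
$$\nu_i=(\mu_i-\theta)\sqrt T/\sigma,\qquad a=\max_i\nu_i. \tag{3.2}$$
With rescaled time $t$ remaining, one expects the rescaled pseudoregret $U_i(y,t)$ to solve
$$\partial_tU_i=\tfrac12\partial_y^2U_i+\nu_i\partial_yU_i+a-\nu_i,\qquad U_i(y,0)=0,$$
on $k$ half-lines. At $y=0$ the $U_i$ should have a common value $u$ and satisfy $\sum_i\partial_yU_i=0$.

Define
$$r(x)=\sqrt{x^2+2s},\qquad \psi(x)=x+r(x),\qquad \pi_i=\frac{\psi_i}{\sum_j\psi_j},\qquad \omega=\sum_i\nu_i\pi_i,$$
where $\psi_i=\psi(\nu_i)$ and $r_i=r(\nu_i)$. The Laplace transform of $U_i$ is then $s^{-2}\big(a-\nu_i+(\nu_i-\omega)e^{-\psi_iy}\big)$. This discussion is only motivation. We *define*
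$$u(\nu,t)=[a-\omega](t). \tag{3.3}$$
Appendix B shows that $u$ is well defined and smooth in $\nu$ when $a$ is treated as a parameter. It also proves the following lemma.

**Lemma 3.2.** *Let $w$ be an arm with the smallest drift.*

1. *The functions $1/r(x)$ and $(1+x/r(x))/s$ are the Laplace transforms of the positive functions $\phi(x\sqrt t)/\sqrt t$ and $2\Phi(x\sqrt t)$.*
2. *If $x\le y$, then $\psi(y)/\psi(x)$ is CM. If $|x|\le|y|$, then $r(y)/r(x)$ and $1/r(x)-1/r(y)$ are CM.*
3. *The function $\omega-\nu_w$ is CM.*
4. *Each $\pi_j/s$ is the Laplace transform of a positive bounded function $q_j$, and $q_w$ is nonincreasing.*
5. *The function $u(\nu,\cdot)$ is concave and nondecreasing, and it vanishes at $0$. For $\lambda>0$,*
$$u(\lambda\nu,1)=u(\nu,\lambda^2)/\lambda\le\max(\lambda,1/\lambda)\,u(\nu,1). \tag{3.4}$$

The next theorem, proved in Appendix C, connects $u$ with the game. Its error is multiplicative, and it allows different arms to have gaps of different orders.

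**Theorem 3.3.** *Consider any sequence of bandits and myopic players with $T\to\infty$, along which both $\theta$ and $\max_i\mu_i$ tend to $\mu^*$. Then the pseudoregret relative to the best arm is*
$$(1+o(1))\,\sigma\sqrt T\,u(\nu,1).$$

### 3.3. The least favorable drifts

Now fix $\nu_1=\dots=\nu_m=a$, and let $\nu_j\le a$ vary for $j>m$. Since $\psi'=\psi/r$, differentiation gives
$$D_j:=\frac{\partial u}{\partial\nu_j}=[d_j],\qquad d_j=\pi_j(K_j-1),\qquad K_j=\frac{\omega-\nu_j}{r_j}. \tag{3.5}$$
The following two lemmas are proved in Appendix D. The first says that if raising the worst arm does not increase the pseudoregret, then lowering any better suboptimal arm strictly increases it.

**Lemma 3.4.** *Let $w$ have the smallest drift, and suppose that $\nu_w<a$.*

1. *As $t$ runs over $(0,\infty)$, the ratio $D_w/[\pi_w]$ increases strictly from $-1$ to $-1+\lim_{s\downarrow0}K_w$. In particular, $D_w(t)\le0$ implies $D_w\le0$ on $[0,t]$.*
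2. *If $t>0$, $D_w(t)\le0$, $j>m$ and $\nu_j>\nu_w$, then $D_j(t)<0$.*

Let $v(a,x,t)$ be the value of $u$ when $\nu_j=x$ for all $j>m$, and set $c_\alpha(\gamma)=v(\gamma,-\gamma,1)$.

**Lemma 3.5.**

1. *If $x<a$, $t>0$ and $v_x(a,x,t)=0$, then $v_{xx}(a,x,t)<0$.*
2. *The function $c_\alpha$ has exactly one critical point $\gamma_\alpha>0$. It is the global maximizer, and $v_x(\gamma_\alpha,-\gamma_\alpha,1)=0$.*
3. *With $\beta=1-2\alpha$,*
$$c_\alpha(\gamma)=\frac{(1-\alpha)^2\Phi(\gamma)-\alpha^2\Phi(-\gamma)-\beta e^{-2\alpha(1-\alpha)\gamma^2}\Phi(\beta\gamma)}{\alpha(1-\alpha)\gamma}+2\gamma\Phi(-\gamma)-2\phi(\gamma). \tag{3.6}$$

Write $c_\alpha^*=c_\alpha(\gamma_\alpha)$. Let $\mathcal V$ be the set of drift vectors with $\nu_1=\dots=\nu_m=\gamma_\alpha$ and $\nu_j\le\gamma_\alpha$ for $j>m$. Let $\nu^*\in\mathcal V$ have $\nu^*_j=-\gamma_\alpha$ for all $j>m$. The next result, proved in Appendix E, is the core of the paper.

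**Theorem 3.6.** *For every $\delta>0$,*
$$\sup\{u(\nu,1):\nu\in\mathcal V,\ |\nu-\nu^*|\ge\delta\}<u(\nu^*,1)=c_\alpha^*.$$
*Moreover, the Hessian of $u(\cdot,1)$ in $\nu_{m+1},\dots,\nu_k$ is negative definite at $\nu^*$.*

### 3.4. Asymptotically minimax pseudoregret

Theorems 3.3 and 3.6 bound the pseudoregret of a myopic player on all admissible bandits at once. Appendix F supplies the matching lower bound.

**Theorem 3.7.** *For all $1\le m<k$ and $\mu^*\in(-1,1)$,*
$$R_T^*=(1+o(1))\,\sigma c^*_{m/k}\sqrt T.$$
*Every myopic player with threshold $\mu^*-\sigma\gamma_{m/k}/\sqrt T$ attains this leading term.*

| $k$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $\gamma_{1/k}$ | 1.25 | 1.50 | 1.71 | 1.90 | 2.61 |
| $c^*_{1/k}$ | 0.530 | 0.909 | 1.215 | 1.476 | 2.449 |

*Table 1. Rounded values for $m=1$, obtained by maximizing (3.6) numerically. No proof depends on them.*

### 3.5. Exactly minimax players

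Because the maximum in Theorem 3.6 is isolated and nondegenerate, it persists in the discrete game. This is shown in Appendix G.

**Theorem 3.8.** *Let $m=1$, $k\ge2$ and $\mu^*\in(-1,1)$. There is $T_0=T_0(k,\mu^*)$ such that for all $T\ge T_0$,*
$$R_T^*=\max_\epsilon B_T(\epsilon).$$
*The maximizer $\epsilon_T$ is unique, and $\epsilon_T\sim\sigma\gamma_{1/k}/\sqrt T$. Some myopic player $p_T$ with threshold $\theta(\epsilon_T)$ satisfies $R_T(p_T,\mu)\le R_T^*$ for every admissible bandit. Equality holds only when $\mu$ is a permutation of $(\mu^*,\mu^*-2\epsilon_T,\dots,\mu^*-2\epsilon_T)$.*

Our proof gives no explicit value of $T_0$. For the bandit of [10], however, no passage to the limit is needed.

The *alternating player* picks one of two arms by a fair coin. She stays with an arm until its cumulative reward reaches a new minimum, and then switches. She is myopic with threshold $0$. Let $\bar R_T(\epsilon)$ be the minimax pseudoregret of the symmetric two-armed bandit with means $\pm\epsilon$. The following is proved in Appendix H.

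**Theorem 3.9.** *Let $T\ge3$, and let $\bar\epsilon_T$ maximize $\bar R_T$ on $[0,1]$. Consider all two-armed bandits with rewards in $[-1,1]$ that satisfy at least one of the following conditions:*

- *the means sum to zero;*
- *the larger mean is $\bar\epsilon_T$;*
- *the smaller mean is $-\bar\epsilon_T$.*

*The minimax pseudoregret over this class, and over each of its three parts, is exactly $\bar R_T(\bar\epsilon_T)$. The alternating player attains it.*

## 4. Relationship to existing results

For $\alpha=1/2$, formula (3.6) is the function $\bar c$ of [10], whose maximum $0.530$ goes back to Bather [2]. Lemma 3.5 proves that its maximizer is unique, which was observed numerically in [10]. (We find $1.247$ for the maximizer, where [10] prints $1.274$.) In those works, as in [6, 14, 19], optimality is relative to bandits with equal gaps. We are not aware of an earlier result showing that such bandits are least favorable, for a given number of arms, within a class that allows arbitrary gaps.

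When nothing is known about the two means, the asymptotic minimax constant for $\pm1$ rewards lies between $0.612$ and $0.752$ [2, 18]. Kolnogorov [11] describes the limiting problem through a worst-case prior and a differential equation that is solved numerically. So some side information is necessary for the value $0.530$. By Theorem 3.7, knowing that the best mean is $0$ is worth exactly as much, to leading order, as knowing that the means sum to zero.

Bandits with a known best mean were studied in [12, 4, 8]. Those papers concern bounded or gap-dependent regret and do not determine the minimax value. Our myopic rule also appears under the name *risk-sensitive satisficing*. Tamatsukuri and Takahashi [17] study it with a threshold halfway between the two largest means. Our threshold needs no information about the gaps.

Ji, Di, Zhao and Gu [9] recently showed that with $m$ best arms and an unknown best mean, the minimax rate is $(k-m)\sqrt{T/(km)}$ up to constant factors. The lower bound in Theorem 3.7 uses exactly $m$ best arms and remains valid when $\mu^*$ is hidden. It therefore gives an explicit asymptotic lower bound in that setting for every $k$ and $m$. For comparison, the standard nonasymptotic lower bound [3, Theorem 3.5] is $\sqrt{kT}/10$ in our scaling. At $k=10$ this is $0.32\sqrt T$, whereas our leading term is $2.449\sqrt T$.

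The diffusion behind Section 3.2 is a Walsh Brownian motion with drifts [1]. Following the leader among diffusions is classical [13], and transforms of occupation times on star graphs are studied in [15]. Our contribution to the limiting problem is the comparison of its derivatives and the resulting Theorem 3.6.

## 5. Conclusion

When the best mean is known, the adversary gains nothing from unequal gaps or from non-Bernoulli rewards. For long horizons the minimax problem reduces exactly to a Bayesian problem with one parameter, which a myopic player solves.

Three questions remain open. We do not know whether Theorem 3.8 holds at every horizon. For $m>1$ we have determined only the leading term. Finally, we have treated only the pseudoregret. It would be interesting to know whether the constant $0.572$, found in [10] for the regret against the best arm in hindsight, is equally insensitive to the loss of symmetry.

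## Appendix A. Proof of Lemma 3.1

We use an interchange argument in the spirit of [6]. The posterior probability that the safe set is $J$ is proportional to $\prod_{i\in J}\big(\frac{1+\epsilon}{1-\epsilon}\big)^{S_i}$. So we have a Markov decision problem with state $S\in\mathbb Z^k$, and it is invariant under relabeling.

Let $V_n(S,i)$ be the least expected number of risky pulls in $n$ remaining periods when arm $i$ is pulled first. We show by induction on $n$ that $V_n(S,i)\le V_n(S,j)$ whenever $S_i$ is maximal.

If $S_j=S_i$, the two values agree by symmetry. Suppose that $S_j<S_i$. For $n=1$, exchanging $i$ and $j$ in the sets $J$ shows that $i$ is at least as likely to be safe as $j$.

For $n\ge2$, arm $i$ is still a leader after a pull of $j$, because $S_j+1\le S_i$. By induction, $V_n(S,j)$ is attained by pulling $j$, then $i$, and then continuing optimally. Reversing the first two pulls changes neither their expected cost nor the law of the resulting state. Hence $V_n(S,i)\le V_n(S,j)$. ∎

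## Appendix B. Proof of Lemma 3.2

### B.1. Existence and smoothness

Use the principal square root. On any half-plane $\operatorname{Re}s\ge s_0>0$ we have $\operatorname{Re}\psi_i>0$, and $\psi_i/\sqrt{2s}\to1$ at infinity. So $\pi_i$ and $1/r_i$ are analytic and bounded there, locally uniformly in $\nu$.

Polynomials $F$ in the quantities $\nu_i$, $\pi_i$ and $1/r_i$ are closed under differentiation in $\nu$, since
$$\partial_{\nu_j}\pi_i=\pi_i(\delta_{ij}-\pi_j)/r_j,\qquad (1/r)'=-x/r^3.$$
For such $F$, the inversion integral of $F/s^2$ converges absolutely. Thus $[F]$ exists, vanishes at $t=0$, is smooth in $\nu$, and satisfies $\partial_{\nu_j}[F]=[\partial_{\nu_j}F]$.

### B.2. Positivity

Part 1 consists of a standard transform and its integral in $t$. Part 2 follows from part 1 and the identities
$$\frac{\psi(y)}{\psi(x)}=\exp\int_x^y\frac{d\xi}{r(\xi)},\qquad \frac{r(y)}{r(x)}=\exp\int_{|x|}^{|y|}\frac{\xi\,d\xi}{r(\xi)^2}.$$

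For parts 3 and 4 we use the characterization of Stieltjes functions [16, Chapter 7]. Suppose that $f\ge0$ on $(0,\infty)$, that $f$ extends analytically to $\mathbb C\setminus(-\infty,0]$, and that $\operatorname{Im}f\le0$ when $\operatorname{Im}s>0$. Then
$$f(s)=b+\int_{[0,\infty)}\frac{\varrho(d\xi)}{s+\xi}$$
with $b\ge0$ and $\varrho\ge0$. In particular, $f$ is CM.

Let $\operatorname{Im}s>0$. Then $\psi(x)$ lies in the upper half-plane, so $\sum_j\psi_j\ne0$. Also $\arg\psi(x)$ decreases in $x$, because its derivative is $\operatorname{Im}(1/r)<0$. Therefore
$$\Big|\sum_j\psi_j\Big|^2\operatorname{Im}\omega=\sum_{i<j}(\nu_i-\nu_j)\operatorname{Im}(\psi_i\overline{\psi_j})\le0.$$
This proves part 3.

Since $\psi(x)\psi(-x)=2s$, we have
$$\frac{\pi_w}s=\frac2{\sum_j\psi_j\,\psi(-\nu_w)}.$$
Each term of the sum has argument in $(0,\arg s]$, because $\arg\psi_j\le\arg\psi_w$. So $\pi_w/s$ is a Stieltjes function, and $b=0$. It is thus the transform of $q_w(t)=\int e^{-\xi t}\varrho(d\xi)$, which is positive and nonincreasing.

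Next, $\pi_j/s=(\psi_j/\psi_w)\,\pi_w/s$. The factor $\psi_j/\psi_w$ is CM and tends to $1$ at infinity, so its measure has a unit atom at $0$. Hence $q_j\ge q_w>0$. Also $\sum_jq_j=1$ almost everywhere. This proves part 4.

Finally,
$$u=\sum_j(a-\nu_j)\int_0^tq_j=(a-\nu_w)t-[\omega-\nu_w].$$
The first expression is nondecreasing. The second is concave, since $[G]$ is convex when $G$ is CM. The equality in (3.4) follows by rescaling $s$, and the inequality follows from monotonicity and concavity. ∎

## Appendix C. Proof of Theorem 3.3

Let play continue myopically forever. We first compute the discounted pseudoregret and then remove the discount. Fix $s>0$ and put $z=e^{-s/T}$.

### C.1. Discounted numbers of pulls

Let $\lambda_i$ be the positive root of
$$z\,\mathbb E\,e^{-\lambda(g-\theta)}=1, \tag{C.1}$$
where $g$ is a reward of arm $i$. Set
$$\Sigma=\sum_i\lambda_i,\qquad \tilde\pi_i=(1-z)\sum_{t\ge0}z^t\,\mathbb P(I_{t+1}=i).$$
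Define $L_t=-\min_{\tau\le t}\max_iS_i(\tau)$ and $Y_i(t)=S_i(t)+L_t$.

By induction on $t$, the arm about to be pulled has $Y_i\ge0$, and all other arms have $Y_i\in[-2,0]$. Indeed, a pull changes one coordinate by less than $2$. If all coordinates are then negative, the increase of $L$ raises them equally until the largest is $0$.

Consider $W_t=z^t(e^{-\lambda_iY_i(t)}-1)$. It starts at $0$ and tends to $0$ boundedly. Split its increment into the following contributions.

- Before $L$ is updated, if arm $i$ is pulled, the conditional mean increment is $z^t(1-z)$, by (C.1).
- Before $L$ is updated, if arm $i$ is not pulled, the increment lies between $-2\lambda_ie^{2\lambda_i}z^t(1-z)$ and $0$.
- The update of $L$ moves $Y_i$ within $[-2,0]$. It contributes $-\lambda_iz^{t+1}(L_{t+1}-L_t)$ times a factor in $[1,e^{2\lambda_i}]$.

Summing over $t$, with $\Lambda=\mathbb E\sum_tz^{t+1}(L_{t+1}-L_t)$, we obtain
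$$\lambda_i\Lambda\le\tilde\pi_i\le\lambda_ie^{2\lambda_i}(\Lambda+2).$$
Since $\sum_i\tilde\pi_i=1$, it follows that $\Lambda\Sigma=1+O(\Sigma)$ as $\Sigma\to0$. Hence
$$\tilde\pi_i=(1+O(\Sigma))\,\lambda_i/\Sigma. \tag{C.2}$$

### C.2. The roots

For fixed $\lambda>0$, the expectation in (C.1) is smallest for the best arm. There it tends to a limit greater than $1$, by Jensen's inequality. Thus all $\lambda_i\to0$, and $\Sigma\to0$.

With $\delta_i=\mu_i-\theta$, Taylor expansion of (C.1) gives
$$e^{s/T}-1=-\lambda_i\delta_i(1+\theta\lambda_i)+\tfrac12\lambda_i^2(1-\theta^2)+O(\lambda_i^3).$$
So $y=\sigma\sqrt T\lambda_i$ solves $\frac12A_1y^2-A_2\nu_iy=A_3s$, where $A_1,A_2,A_3\to1$. The positive root is $A_2/A_1$ times the value of $\psi_i$ at $A_1A_3s/A_2^2$.

As a function of $s$, $\psi_i$ is nonnegative, increasing and concave. Multiplying $s$ by a factor $A$ therefore multiplies $\psi_i$ by a factor between $1$ and $A$. Hence $y=(1+o(1))\psi_i$, however large $|\nu_i|$ is. By (C.2),
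$$\tilde\pi_i=(1+o(1))\,\pi_i. \tag{C.3}$$

### C.3. Removing the discount

We may assume that the means are not all equal, so that $u(\nu,1)>0$. Let $\mathsf R_T$ be the measure that puts mass $\mathbb E[\max_i\mu_i-\mu_{I_{t+1}}]/(\sigma\sqrt T)$ at $t/T$ for each $t\ge0$. By (C.3), its Laplace transform is
$$\frac{\sum_i(a-\nu_i)\tilde\pi_i}{T(1-z)}=(1+o(1))\frac{a-\omega}s=(1+o(1))\,s\int_0^\infty e^{-st}u(\nu,t)\,dt.$$

The functions $u(\nu,t)/u(\nu,1)$ are concave, nondecreasing and bounded by $\max(1,t)$. Every subsequence therefore has a further subsequence along which they converge on $(0,\infty)$ to a concave function $f$ with $f(1)=1$. By dominated convergence, the transforms of $\mathsf R_T/u(\nu,1)$ converge to $s\int e^{-st}f(t)\,dt$ for every $s>0$.

The extended continuity theorem [7, XIII.1] says that pointwise convergence of the Laplace transforms of positive measures implies convergence of their distribution functions at continuity points of the limit. Since $f$ is continuous at $1$, we get $\mathsf R_T([0,1))/u(\nu,1)\to1$. This is the assertion. ∎

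## Appendix D. Proofs of Lemmas 3.4 and 3.5

### D.1. The worst arm

By Lemma 3.2(4), $N=[\pi_w]$ is positive, increasing and concave on $(0,\infty)$.

The CM function $\omega-\nu_w$ has a positive limit at infinity, so its measure has an atom at $0$. By Lemma 3.2(1), $K_w$ is then the transform of a positive function $\kappa$. From (3.5),
$$\frac{D_w(t)}{N(t)}=-1+\int_0^t\kappa(\tau)\frac{N(t-\tau)}{N(t)}\,d\tau.$$
Since $\log N$ is concave, the ratio in the integrand is nondecreasing in $t$. It lies between $1-\tau/t$ and $1$. Thus the integral increases strictly from $0$ to $\int_0^\infty\kappa=\lim_{s\downarrow0}K_w$. This proves Lemma 3.4(1).

### D.2. Comparing two arms

Assume that $D_w(t)\le0$ and $\nu_j>\nu_w$. By D.1, $D_w\le0$ on $[0,t]$. Formula (3.5) can also be written as $d_j=\pi_j(\omega-\psi_j)/r_j$. The two forms give the identities
$$d_j=\frac{\psi_j}{\psi_w}\,d_w-\pi_j\Big(\frac{\nu_j-\nu_w}{r_j}+(\omega-\nu_w)\Big(\frac1{r_w}-\frac1{r_j}\Big)\Big), \tag{D.1}$$
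$$d_j=\frac{\psi_j}{\psi_w}\frac{r_w}{r_j}\,d_w-\frac{\pi_j}{r_j}(\psi_j-\psi_w). \tag{D.2}$$

*Case $|\nu_j|\ge|\nu_w|$.* Use (D.1). The multiplier of $d_w$ is CM, so by (2.1) the first term contributes at most $0$ to $D_j(t)$. The outer parenthesis is the transform of a positive function plus a CM function. Since $q_j>0$, the subtracted term contributes a strictly negative amount.

*Case $|\nu_j|<|\nu_w|$.* Use (D.2). The multiplier of $d_w$ is again CM. The subtracted term, divided by $s^2$, is
$$\frac{\pi_j}s\cdot\frac1{r_j}\cdot\int_{\nu_w}^{\nu_j}\frac{1+x/r(x)}s\,dx.$$
Each of the three factors is the transform of a positive function, so their convolution is positive.

In both cases $D_j(t)<0$. This proves Lemma 3.4(2). ∎

### D.3. Equal gaps

Let $\nu_j=x<a$ for all $j>m$. Write $\Delta=a-x$, $r=r(x)$ and
$$\pi=\frac{(1-\alpha)\psi(x)}{\alpha\psi(a)+(1-\alpha)\psi(x)}=(k-m)\pi_w.$$
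Then $v=[\Delta\pi]$ and $\partial_x\pi=\pi(1-\pi)/r$. Thus $v_x=(k-m)D_w=[d]$, where
$$d=\pi\Big(\frac{\Delta(1-\pi)}r-1\Big).$$
Differentiating once more,
$$\partial_xd=-\frac{2\pi(1-\pi)}r+\frac{\Delta\pi(1-\pi)(1-2\pi)}{r^2}-\frac{\Delta\pi(1-\pi)x}{r^3}.$$
We regroup this as
$$\partial_xd=\frac{2(1-\pi)}r\,d-\pi\Big(1+\frac xr\Big)\frac{\Delta(1-\pi)}{r^2}. \tag{D.3}$$

Note that $\Delta(1-\pi)=\omega-x$ is CM. If $v_x(t)=0$, then $[d]\le0$ on $[0,t]$ by Lemma 3.4(1). So the first term of (D.3) contributes at most $0$ to $v_{xx}(t)$. The subtracted term, divided by $s^2$, is the product of $\pi/s$, $(1+x/r)/s$ and $K_w/r$. These are transforms of positive functions. Hence $v_{xx}(t)<0$, which proves Lemma 3.5(1).

For $a,b>0$ and $x=-b$, the identity $\psi(b)\psi(-b)=2s$ gives
$$\pi=\frac{2s(1-\alpha)}{\alpha\psi(a)\psi(b)+2s(1-\alpha)}.$$
This is symmetric in $a$ and $b$, so $v(a,-b,t)=v(b,-a,t)$. Together with the scaling in (3.4), this yields
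$$c_\alpha'(\gamma)=-2v_x(\gamma,-\gamma,1)=-2\gamma^{-2}v_x(1,-1,\gamma^2).$$
At $(a,x)=(1,-1)$ we have $K_w\to2$ as $s\downarrow0$. By Lemma 3.4(1), $v_x(1,-1,t)$ vanishes at exactly one $t>0$. It is negative before that time and positive after it. This proves Lemma 3.5(2).

### D.4. The explicit formula

Let $r=r(\gamma)$. At $(a,x)=(\gamma,-\gamma)$ we have $\pi=(1-\alpha)(r-\gamma)/(r-\beta\gamma)$ and $2s=r^2-\gamma^2$. Therefore
$$\frac{2\gamma\pi}{s^2}=\frac1{\gamma^2}\Big(\frac{1-\alpha}{\alpha(r-\gamma)}-\frac1{\alpha(1-\alpha)(r-\beta\gamma)}+\frac{2-\alpha}{(1-\alpha)(r+\gamma)}\Big)+\frac2{\gamma(r+\gamma)^2}.$$
At $t=1$, the inverse transform of $1/(r-y)$ is $\phi(\gamma)+ye^{(y^2-\gamma^2)/2}\Phi(y)$. That of $1/(r-y)^2$ is its derivative in $y$. Substitution gives (3.6). ∎

## Appendix E. Proof of Theorem 3.6

Let $a=\gamma_\alpha$ and $t=1$. By Lemma 3.5, $v_x(a,\cdot,1)$ crosses zero downward at each of its zeros in $(-\infty,a)$. So $-a$ is its only zero there, and
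$$v_x>0\ \text{ for }x<-a,\qquad v_x<0\ \text{ for }-a<x<a. \tag{E.1}$$

### E.1. Bounded drifts

Fix $M>a$. Let $\nu$ maximize $u$ on the compact set $\mathcal V_M=\{\nu\in\mathcal V:\min_j\nu_j\ge-M\}$, and let $w$ have the smallest drift.

Suppose that $\nu_j>\nu_w$ for some $j>m$. We may increase $\nu_w$ and decrease $\nu_j$ within $\mathcal V_M$, so $D_w\le0\le D_j$. This contradicts Lemma 3.4(2). Thus the last $k-m$ drifts are equal, and (E.1) gives $\nu=\nu^*$. Hence $\nu^*$ is the unique maximizer on $\mathcal V_M$.

### E.2. Unbounded drifts

For $M'>M$, let $\nu$ maximize $u$ on the compact set
$$\{\nu\in\mathcal V:-M'\le\min_j\nu_j\le-M\}.$$
Suppose that $\nu_w<-M$. Then $\nu_w$ can be increased, so $D_w\le0$. By (E.1), the last $k-m$ drifts are not all equal. Some $\nu_j>\nu_w$ with $j>m$ can therefore be decreased, so $D_j\ge0$. This again contradicts Lemma 3.4(2).

Thus $\nu$ belongs to $\{\nu\in\mathcal V_M:\min_j\nu_j=-M\}$. This compact set does not depend on $M'$ and does not contain $\nu^*$. Together with E.1, this proves the first assertion.

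### E.3. The Hessian

By symmetry, the Hessian at $\nu^*$ has at most two distinct eigenvalues. On constant vectors the eigenvalue is $v_{xx}/(k-m)$, which is negative by Lemma 3.5(1).

If $k-m\ge2$, the eigenvalue on vectors with zero sum is $\partial_{\nu_j}(D_j-D_w)$, for distinct $j,w>m$. The algebraic identity (D.2) holds for all $\nu$. Differentiating it at $\nu_j=\nu_w=-a$, with $r=r(a)$, gives
$$\partial_{\nu_j}(d_j-d_w)=\Big(\frac1r+\frac a{r^2}\Big)d_w-\frac{\pi_w}r\Big(1-\frac ar\Big).$$
The multiplier of $d_w$ is CM, and $D_w\le0$ on $[0,1]$ because $D_w(1)=0$. The subtracted term contributes a strictly negative amount, as in D.2. So this eigenvalue is negative as well. ∎

## Appendix F. Proof of Theorem 3.7

Write $\gamma=\gamma_\alpha$.

### F.1. Upper bound

With the stated threshold, the drift vector of every admissible bandit belongs to $\mathcal V$ after relabeling. Theorem 3.3 applies to every sequence of such bandits, so its error is uniform over them. Theorem 3.6 then bounds the pseudoregret by $(1+o(1))\sigma c_\alpha^*\sqrt T$.

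### F.2. Lower bound

We simulate an equal-gap bandit by a symmetric one, using a discrete Skorokhod embedding, and then apply Lemma 3.1.

The ratio $\ell_+/\ell_-$ in (3.1) is analytic and nonconstant in $\epsilon$, so it is rational on a dense set. Choose $\epsilon\sim\sigma\gamma/\sqrt T$ in this set. Write $\ell_\pm=n_\pm h$ with positive integers $n_\pm$, and put $\eta=\tanh(h/2)$. Then $(1+\eta)/(1-\eta)=e^h$ and $h\to0$.

In the symmetric bandit with means $\pm\eta$, a *block* consists of pulling one arm until its net gain reaches $n_+$ or $-n_-$. The likelihood ratios of these two outcomes are $e^{\ell_+}=P/Q$ and $e^{-\ell_-}=(1-P)/(1-Q)$. These ratios determine the outcome probabilities: the block ends at $n_+$ with probability $P$ on a safe arm and $Q$ on a risky arm.

By Wald's identity, the mean block lengths on safe and risky arms are
$$\tau_+=\frac{P\ell_+-(1-P)\ell_-}{h\eta},\qquad \tau_-=\frac{(1-Q)\ell_--Q\ell_+}{h\eta}.$$
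Both numerators are asymptotic to $2\epsilon^2/\sigma^2$. Hence $\tau_\pm\sim\gamma^2/(\eta^2T)$.

A nearest-neighbor walk with any constant drift leaves an interval of length $n$ in mean time at most $n^2$, from any starting point. By the Markov property, the second moment of this time is at most $2n^4$. Since $(n_++n_-)^2=O(\tau_-)$, the block lengths have variance $O(\tau_-^2)$.

Let $T'=\lfloor T\min(\tau_+,\tau_-)\rfloor$. Then $T'\ge T$ and $\eta\sqrt{T'}\to\gamma$. Take any player for the equal-gap bandit, and let $N$ be her expected number of risky pulls under the uniform prior. Run her in the symmetric bandit, using one block for each pull, and play arbitrarily once she has finished.

The total length $Z$ of her $T$ blocks is a sum of conditional means, totaling at least $T'$, plus a martingale with variance $O(T\tau_-^2)$. Thus $\mathbb E(T'-Z)^+=O(\tau_-\sqrt T)$. The expected number of risky pulls in the first $T'$ periods is therefore at most $\tau_-(N+O(\sqrt T))$.

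By Lemma 3.1 and Theorem 3.3, applied with limiting best mean $0$, this number is at least
$$(1+o(1))\frac{c_\alpha^*\sqrt{T'}}{2\eta}=(1+o(1))\frac{c^*_\alpha\tau_-T}{2\gamma}.$$
So her Bayesian pseudoregret $2\epsilon N$ is at least $(1+o(1))\sigma c_\alpha^*\sqrt T$. ∎

## Appendix G. Proof of Theorem 3.8

Write $\gamma=\gamma_{1/k}$ and $c^*=c^*_{1/k}$.

### G.1. Choosing the gap and the player

There are finitely many deterministic players, and the Bayesian pseudoregret of each is a polynomial in $\epsilon$. So $B_T$ is continuous. By the theorem of Rodman and Zaborskis, it is attained at each $\epsilon$ by a deterministic myopic player with threshold $\theta(\epsilon)$. Theorem 3.3 and (3.1) then give
$$B_T(\sigma y/\sqrt T)/(\sigma\sqrt T)\to c_{1/k}(y)$$
uniformly for $y\in[\gamma/2,2\gamma]$.

Let $\epsilon_T$ maximize $B_T$ over the corresponding interval. By Lemma 3.5, $\epsilon_T\sqrt T/\sigma\to\gamma$. In particular, $\epsilon_T$ is an interior point for large $T$.

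Fix such a $T$. Along some sequence $\epsilon\uparrow\epsilon_T$, the same deterministic myopic player $p^-$ is optimal. By continuity, $p^-$ is Bayes optimal at $\epsilon_T$ and myopic with threshold $\theta(\epsilon_T)$. Since $\epsilon_T$ maximizes $B_T$, the Bayesian pseudoregret of $p^-$ has a nonnegative derivative at $\epsilon_T$.

A sequence $\epsilon\downarrow\epsilon_T$ similarly gives a player $p^+$ with a nonpositive derivative. Some mixture of $p^-$ and $p^+$ has derivative zero. Let $p_T$ be this mixture, preceded by a uniformly random relabeling of the arms. It is myopic with threshold $\theta=\theta(\epsilon_T)$, and $R_T(p_T,\mu)$ is symmetric in the arms.

Put $\mu_1=\mu^*$, use the coordinates (3.2), and let
$$F_T(\nu_2,\dots,\nu_k)=R_T(p_T,\mu)/(\sigma\sqrt T).$$
Here $\nu_1=a_T\to\gamma$. Let $\nu^T$ be the point corresponding to the equal-gap bandit with parameter $\epsilon_T$. Then $\nu^T\to\nu^*$ and $F_T(\nu^T)=B_T(\epsilon_T)/(\sigma\sqrt T)\to c^*$.

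The partial derivatives of $F_T$ at $\nu^T$ are equal by symmetry, and their sum is zero by the choice of the mixture. Hence
$$\nabla F_T(\nu^T)=0. \tag{G.1}$$

### G.2. Convergence of derivatives

Let $N_i$ be the number of pulls of arm $i$, and let $\mathbb E_\theta$ refer to the bandit in which every mean is $\theta$. Then
$$\mathbb E_\mu N_i=\mathbb E_\theta\Big[N_i\prod_{t=1}^T\frac{1+\mu_{I_t}g_t}{1+\theta g_t}\Big].$$
This is a polynomial in $\mu$. For complex $\mu$, the $t$-th factor has conditional second absolute moment $1+|\mu_{I_t}-\theta|^2/(1-\theta^2)$. By the Cauchy–Schwarz inequality, for large $T$,
$$|\mathbb E_\mu N_i|\le T\exp\big(\max_j|\nu_j|^2\big).$$

Thus the polynomials $F_T=\sum_i(a_T-\nu_i)\mathbb E_\mu N_i/T$ are uniformly bounded on compact subsets of $\mathbb C^{k-1}$. By Theorem 3.3, they converge to $u(\cdot,1)$, with $\nu_1=\gamma$, at each point of $(-\infty,\gamma)^{k-1}$. By Montel's theorem and Cauchy's estimates, their derivatives also converge, locally uniformly on that set.

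### G.3. The global maximum

By Theorem 3.6 and G.2, there is a fixed ball around $\nu^*$ on which $F_T$ is strictly concave for all large $T$. By (G.1), $\nu^T$ is the unique maximizer of $F_T$ on this ball.

Outside the ball, apply Theorem 3.3 and then (3.4) with $\lambda=a_T/\gamma\to1$. Uniformly over admissible bandits,
$$F_T(\nu)\le(1+o(1))\,u(\nu/\lambda,1).$$
The points $\nu/\lambda$ lie in $\mathcal V$ and stay a fixed distance from $\nu^*$. By Theorem 3.6, the right side is eventually at most $c^*-\delta$ for some $\delta>0$. Since $F_T(\nu^T)\to c^*$, the point $\nu^T$ is the unique global maximizer for large $T$.

Consequently, for every $\epsilon$,
$$B_T(\epsilon)\le R_T^*\le\sup_\mu R_T(p_T,\mu)=B_T(\epsilon_T).$$
If $\epsilon\ne\epsilon_T$, then $B_T(\epsilon)$ is at most the pseudoregret of $p_T$ on that equal-gap bandit, which is strictly less than $B_T(\epsilon_T)$. This proves all the assertions. ∎

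## Appendix H. Proof of Theorem 3.9

### H.1. An exact generating function

Let arms 1 and 2 have means $a\ge x$, and let $\rho_T(a,x)$ be the pseudoregret of the alternating player. For $0<z<1$, define $r$ and $\psi$ as before, with $2s=z^{-2}-1$.

Let $f_i$ be the generating function of the time that arm $i$ takes to lose one unit. It satisfies
$$f_i=\tfrac z2\big(1-\mu_i+(1+\mu_i)f_i^2\big).$$
Solving this quadratic gives
$$\frac{1-f_i}{1+f_i}=\frac z{1+z}\,\psi(\mu_i).$$
Summing over successive stays and averaging over the first arm, we obtain
$$(1-z)\sum_{t\ge0}z^t\,\mathbb P(I_{t+1}=2)=\frac{(1+f_1)(1-f_2)}{2(1-f_1f_2)}=\frac{\psi(x)}{\psi(a)+\psi(x)}=:\pi.$$

Let $\{F\}_T$ be the coefficient of $z^T$ in $zF/(1-z)^2$. Then $\rho_T=\{\Delta\pi\}_T$, where $\Delta=a-x$. The algebra of D.3 is unchanged. In particular, $\partial_x\rho_T=\{d\}_T$, and (D.3) holds. Also
$$1-\pi=\frac12+\frac{\Delta}{2(r(a)+r(x))}, \tag{H.1}$$
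which shows that $\rho_T(a,x)=\rho_T(-x,-a)$.

### H.2. Signs of the coefficients

The following power series in $z$ have nonnegative coefficients.

- The series $1/r(x)=z\big(1-(1-x^2)z^2\big)^{-1/2}$, by the binomial theorem.
- The series $1/(r(a)+r(x))=\frac12\int_0^1\big(ya^2+(1-y)x^2+2s\big)^{-1/2}dy$, for the same reason. By (H.1), the same holds for $1-\pi$.
- The series $(1+x/r(x))/(1-z)$, because the coefficients of $|x|/r(x)$ sum to at most $1$.

It follows that $\mathbb P(I_t=2)$ is nonincreasing in $t$. So $N(t)=\{\pi\}_t$ is concave, and it is positive for $t\ge1$. Moreover,
$$\{d\}_t=-N(t)+\sum_{j<t}\kappa_jN(t-j),$$
where the $\kappa_j\ge0$ are the coefficients of $\Delta(1-\pi)/r(x)$. As in D.1, $\{d\}_t/N(t)$ is nondecreasing in $t$.

Suppose that $-1<x<a$, $T\ge3$ and $\{d\}_T=0$. Then $\{d\}_t\le0$ for all $t\le T$, so the first term of (D.3) contributes at most $0$ to $\partial_x^2\rho_T$. The subtracted term contributes minus the coefficient of $z^T$ in
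$$z\cdot\frac\pi{1-z}\cdot\frac{1+x/r}{1-z}\cdot\frac{\Delta(1-\pi)}{r^2}.$$
All factors have nonnegative coefficients, and the last two begin with $1$ and $\Delta z^2/2$. So this coefficient is at least $\frac\Delta2\mathbb P(I_{T-2}=2)$, which is positive because $x>-1$.

Thus every critical point of $\rho_T(a,\cdot)$ in $(-1,a)$ is a strict local maximum. There is therefore at most one, and if it exists it is the global maximum on $[-1,a]$.

### H.3. The saddle point

The alternating player treats the two arms alike, and she is Bayes optimal in the symmetric bandit by Lemma 3.1 (and by continuity at $\epsilon=1$). Hence $\bar R_T(\epsilon)=\rho_T(\epsilon,-\epsilon)$. The symmetry of $\rho_T$ gives
$$\bar R_T'(\epsilon)=-2\,\partial_x\rho_T(\epsilon,-\epsilon).$$

At $\epsilon=1$ we have $\pi=(1-z)/2$ and $1/r=z$. So $d=\frac12(1-z)(z+z^2-1)$, and $\bar R_T'(1)=-1$ for $T\ge3$. Also $\bar R_T(0)=0$, while $\bar R_T(\epsilon)>0$ for $\epsilon>0$. Therefore $0<\bar\epsilon_T<1$, and $\partial_x\rho_T(\bar\epsilon_T,-\bar\epsilon_T)=0$.

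By H.2, $\rho_T(\bar\epsilon_T,x)\le\bar R_T(\bar\epsilon_T)$ for all $x\in[-1,\bar\epsilon_T]$. By the symmetry of $\rho_T$, the same bound holds when the smaller mean is $-\bar\epsilon_T$. It holds by the choice of $\bar\epsilon_T$ when the means sum to zero.

Each of the three classes contains both labelings of the bandit with means $\pm\bar\epsilon_T$, so no player can do better. ∎

## References

[1] M. Barlow, J. Pitman and M. Yor, On Walsh's Brownian motions, *Séminaire de Probabilités XXIII*, Lecture Notes in Math. 1372, Springer, 1989.

[2] J. A. Bather, The minimax risk for the two-armed bandit problem, in *Mathematical Learning Models: Theory and Algorithms*, Lecture Notes in Statist. 20, Springer, 1983.

[3] S. Bubeck and N. Cesa-Bianchi, Regret analysis of stochastic and nonstochastic multi-armed bandit problems, *Found. Trends Mach. Learn.* 5 (2012).

[4] S. Bubeck, V. Perchet and P. Rigollet, Bounded regret in stochastic multi-armed bandits, COLT 2013; arXiv:1302.1611.

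[5] J. Fabius and W. R. van Zwet, Some remarks on the two-armed bandit, *Ann. Math. Statist.* 41 (1970).

[6] D. Feldman, Contributions to the "two-armed bandit" problem, *Ann. Math. Statist.* 33 (1962).

[7] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[8] A. Garivier, P. Ménard and G. Stoltz, Explore first, exploit next: the true shape of regret in bandit problems, *Math. Oper. Res.* 44 (2019).

[9] K. Ji, Q. Di, Q. Zhao and Q. Gu, Minimax optimal regret for bandits with multiple optimal arms, arXiv:2612.40129.

[10] V. A. Kobzar and R. V. Kohn, A PDE-based analysis of the symmetric two-armed Bernoulli bandit, arXiv:2202.05767.

[11] A. V. Kolnogorov, Gaussian two-armed bandit: limiting description, *Probl. Inf. Transm.* 56 (2020).

[12] T. L. Lai and H. Robbins, Asymptotically optimal allocation of treatments in sequential experiments, in *Design of Experiments: Ranking and Selection*, 1984.

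[13] A. Mandelbaum, Continuous multi-armed bandits and multiparameter processes, *Ann. Probab.* 15 (1987).

[14] L. Rodman, On the many-armed bandit problem, *Ann. Probab.* 6 (1978).

[15] P. Salminen and D. Stenlund, Occupation times on the legs of a diffusion spider, arXiv:2411.09976.

[16] R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, 2012.

[17] A. Tamatsukuri and T. Takahashi, Guaranteed satisficing and finite regret: analysis of a cognitive satisficing value function, arXiv:1812.05795.

[18] W. Vogel, An asymptotic minimax theorem for the two armed bandit problem, *Ann. Math. Statist.* 31 (1960).

[19] A. A. Zaborskis, Sequential Bayesian plan for choosing the best method of medical treatment, *Avtomatika i Telemekhanika* (1976).
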